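# Convergence Rate of Degenerate Analytic Switched Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the convergence rate of switched systems whose vector fields are analytic, globally asymptotically stable, and share a proper analytic weak Lyapunov function. Jouan and Naciri obtained an exponential rate for inputs with a dwell-time, assuming Hurwitz linearizations and a positive definite Hessian.

We first remove both assumptions. The convergence is exponential if all the linearizations are Hurwitz, and algebraic otherwise. The estimates depend polynomially on the dwell-time and extend to nonchaotic inputs.

We then determine the linearizations for which switching with a dwell-time cannot lower the algebraic order of convergence. They are the Hurwitz matrices and those of Lyapunov's two simplest critical cases. In these cases we find the optimal exponent.

## 1 Introduction

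A common weak Lyapunov function $V$ makes a switched system stable, but it does not say how fast the solutions converge, or even whether they do. Convergence is known for large classes of inputs, such as the nonchaotic ones [3, 8]; see also [11]. These results rest on limit sets or limiting systems and give no rate.

A rate was obtained by Jouan and Naciri [9, Theorem 5.1]. They consider analytic, globally asymptotically stable vector fields with a common proper analytic weak Lyapunov function. They prove that $V$ decays exponentially, on each sublevel set and for each dwell-time $\delta$, under two further assumptions: the linearizations are Hurwitz, and the Hessian of $V$ at the origin is positive definite. They point out that a centre manifold could make the convergence arbitrarily slow, and they leave nonchaotic inputs open. The non-Hurwitz case is indeed delicate: without a common Lyapunov function, asymptotic stability may fail for arbitrarily large dwell-times [6].

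This leads to two questions. Is there a convergence rate without the two nondegeneracy assumptions? If so, is it the rate of the slowest vector field, or can switching make it worse?

The definitions are given in Section 2. In Section 3 we prove, with neither assumption, an estimate valid for all inputs. For a dwell-time $\delta\le1$ it gives
$$V(x(t))\le C\,(1+\delta^{N-1}t)^{-1/\nu},$$
where $N$ and $\nu$ are determined by the Lie derivatives of $V$. In Section 4 we show that the decay is exponential if and only if the linearizations are Hurwitz, whatever the Hessian, and we identify the best exponent. In Section 5 each linearization may have one simple zero eigenvalue or one simple imaginary pair. The order of convergence is then exactly that of the slowest vector field, for every dwell-time. In Section 6 we show that this fails, in general, for every other linearization.

Several tools are borrowed. Iterated Lie derivatives of weak Lyapunov functions are used in [8, 12]. The passage from a stationary chain of ideals to a scalar differential equation appears in [13]. Łojasiewicz inequalities are the classical source of rates for gradient-like systems [7]. For linear fields and quadratic $V$, the sharp short-time decay is known from hypocoercivity theory [1, 14], and Lemma 3.2 is a nonlinear counterpart of it. Lemma 4.1 adapts the resonance computation of normal form theory.

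## 2 Basic definitions

### 2.1 The switched system

We consider $\dot x=f_u(x)$, with $x\in\mathbb R^d$ and $u\in\{1,\dots,p\}$, under the following standing assumptions.

**(i)** The $f_i$ are analytic and globally asymptotically stable at the origin.

**(ii)** There is an analytic, proper, positive definite function $V$ such that $L_iV\le0$ for all $i$, where $L_i$ is the Lie derivative along $f_i$.

Inputs are piecewise constant and right-continuous. We write $\Phi_u^t(x)$ for the solutions, $\Phi_i^t$ for the flow of $f_i$, and $B_i=Df_i(0)$. By stability, no eigenvalue of $B_i$ has positive real part.

We fix $R>0$. The set $K=\{V\le R\}$ is compact and positively invariant, and on $K$
$$V(x)\le C\|x\|^2,\qquad \|f_i(x)-B_ix\|\le C\|x\|^2. \tag{1}$$
The letters $c,C$ denote positive constants that may change from line to line and never depend on $x$, $t$ or $u$. We write $a\asymp b$ for $cb\le a\le Cb$.

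We use three classical facts.

1. The ring of germs of real analytic functions at a point is Noetherian.
2. If the origin is an isolated zero of a real analytic function $g$, then $|g(x)|\ge c\|x\|^k$ near the origin for some $k$ (Łojasiewicz inequality, see [4]).
3. An equilibrium of a smooth vector field has a locally invariant $C^1$ manifold tangent to its centre subspace, called a centre manifold [5].

### 2.2 Classes of inputs

An input has *dwell-time* $\delta$ if its discontinuities are at least $\delta$ apart. These inputs form a shift-invariant class $\mathcal U_\delta$.

An input is *nonchaotic* [3] if for every $T>0$ there is $\varepsilon>0$ such that every sufficiently late interval of length $T$ contains an interval of length $\varepsilon$ on which the input is constant.

An input has a *persistent dwell-time* $\delta$ with period $T$ if every interval of length $T$ contains an interval of length $\delta$ on which the input is constant. Nonchaotic inputs, which include those with an average dwell-time, have this property for some $\delta$ and $T$.

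### 2.3 Convergence rates

We compare the worst behaviour under a dwell-time with the worst behaviour without switching:
$$W_\delta(t)=\sup_{u\in\mathcal U_\delta,\ x\in K}V(\Phi_u^t(x)),\qquad W_*(t)=\max_{i,\ x\in K}V(\Phi_i^t(x)).$$
Clearly $W_*\le W_\delta$.

## 3 Convergence rate of analytic switched systems

**Lemma 3.1.** *There are integers $N\ge1$ and $k\ge2$ such that the functions*
$$Q_i=\sum_{j=1}^N|L_i^jV|$$
*satisfy, on $K$,*
$$|L_i^jV|\le C_jQ_i\quad\text{for every } j\ge1, \tag{2}$$
$$V(x)\ge c\|x\|^k,\qquad Q_i(x)\ge c\|x\|^k. \tag{3}$$

*Proof.* Increasing $N$ or $k$ preserves the statement, so we may fix $i$. If all the $L_i^jV$, $j\ge1$, vanish at $x$, then the analytic function $t\mapsto V(\Phi_i^t(x))$ is constant. By (i), this forces $x=0$.

By Noetherianity, for some $N$ there is a relation $L_i^{N+1}V=\sum_{j=1}^Na_jL_i^jV$ with coefficients analytic on an open neighbourhood $O$ of the origin. Applying $L_i$ repeatedly, we get such an expression for every $L_i^jV$, $j\ge1$, on the same set $O$. Hence $Q_i>0$ on $O\setminus\{0\}$, and (2) holds near the origin.

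Since $K\setminus O$ is compact, we can increase $N$ so that $Q_i>0$ on $K\setminus\{0\}$. Then (2) holds on $K$. Finally, (3) follows from the Łojasiewicz inequality for $V$ and for $\sum_{j=1}^N(L_i^jV)^2$, together with compactness. ∎

The integers $N$ and $k$ are fixed from now on.

**Lemma 3.2.** *For $x\in K$ and $0\le\tau\le1$,*
$$c\,\tau^NQ_i(x)\le V(x)-V(\Phi_i^\tau(x))\le C\,Q_i(x).$$
*In particular $Q_i\le CV$ on $K$.*

*Proof.* Let $h(s)=V(\Phi_i^s(x))$ and $q(s)=\sum_{j=1}^N|h^{(j)}(s)|=Q_i(\Phi_i^s(x))$. By (2), $|h^{(N+1)}|\le Cq$. Gronwall's lemma for the vector $(h',\dots,h^{(N)})$ gives $q(s)\le Cq(0)$ on $[0,1]$. Since $|h'|\le q$, the upper bound follows. Moreover,
$$\Big|h(s)-h(0)-\sum_{j=1}^N\frac{h^{(j)}(0)}{j!}s^j\Big|\le Cq(0)s^{N+1}.$$
Rescale $[0,\tau]$ to $[0,1]$ and use the equivalence of norms on polynomials of degree at most $N$. The maximum modulus of the sum on $[0,\tau]$ is then at least $c\sum_j|h^{(j)}(0)|\tau^j\ge c\tau^Nq(0)$. As $h$ is nonincreasing,
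$$h(0)-h(\tau)=\max_{0\le s\le\tau}|h(s)-h(0)|\ge(c-C\tau)\tau^Nq(0).$$
This proves the lower bound for $\tau\le\tau_0$, with $\tau_0>0$ independent of $x$. Monotonicity extends it to $[\tau_0,1]$ with a smaller constant. ∎

**Definition 3.1.** A number $\nu\ge0$ is *admissible* if $Q_i\ge cV^{1+\nu}$ on $K$ for all $i$.

By (1) and (3), every $\nu\ge k/2-1$ is admissible.

**Definition 3.2.** The switching times of an input $u$ cut $[0,t]$ into intervals of lengths $\tau_1,\dots,\tau_m$. The *effective time* of $u$ is
$$\theta_u(t)=\sum_{j=1}^m\min\{\tau_j,\tau_j^N\}.$$

We can now state the first main result.

**Theorem 3.1.** *Assume (i) and (ii), and let $\nu$ be admissible. There is $\gamma>0$ such that, for every input $u$, every $x\in K$ and every $t\ge0$,*
$$V(\Phi_u^t(x))\le V(x)\big(1+\nu\gamma\,V(x)^\nu\,\theta_u(t)\big)^{-1/\nu}. \tag{4}$$
*For $\nu=0$ the right-hand side means $V(x)e^{-\gamma\theta_u(t)}$.*

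*Proof.* Let $\psi_s(v)=v(1+\nu v^\nu s)^{-1/\nu}$ be the flow of $\dot v=-v^{1+\nu}$ on $[0,\infty)$. It is increasing in $v$, nonincreasing in $s$, and satisfies $\psi_s(v)\ge v-sv^{1+\nu}$. By Lemma 3.2 there is $\gamma>0$ such that, for $\tau\le1$,
$$V(\Phi_i^\tau(x))\le V(x)-2\gamma\tau^NV(x)^{1+\nu}\le\psi_{2\gamma\tau^N}(V(x)).$$
For $\tau\ge1$, we apply this on $\lfloor\tau\rfloor\ge\tau/2$ unit intervals and obtain $V(\Phi_i^\tau(x))\le\psi_{\gamma\tau}(V(x))$. Composing these inequalities along the input gives $V(\Phi_u^t(x))\le\psi_{\gamma\theta_u(t)}(V(x))$. ∎

**Corollary 3.1.** *Let $\nu>0$ be admissible. There is $C$ such that, for all $\delta\in(0,1]$ and $t\ge0$,*
$$W_\delta(t)\le C(1+\delta^{N-1}t)^{-1/\nu}. \tag{5}$$
*For every input with a persistent dwell-time, and so for every nonchaotic input, $V(\Phi_u^t(x))=O(t^{-1/\nu})$ uniformly on $K$.*

*Proof.* For $u\in\mathcal U_\delta$, only the first and last of the $\tau_j$ can be smaller than $\delta$. Hence
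$$\theta_u(t)\ge\max\{0,\ \delta^{N-1}t-2\}. \tag{6}$$
The function $\min\{\tau,\tau^N\}$ is increasing and superadditive. A persistent dwell-time $\delta\le1$ with period $T$ therefore gives
$$\theta_u(t)\ge\delta^N\lfloor t/T\rfloor. \tag{7}$$
Both assertions now follow from (4). ∎

**Remark 3.1.** By Lemma 3.2, $\nu$ is admissible if and only if $V-V\circ\Phi_i^1\ge cV^{1+\nu}$ near the origin for all $i$. Admissibility thus depends neither on $R$ nor on $N$. Taking constant inputs and $t=1$, we also see that (4) holds only for admissible exponents.

## 4 Systems with exponential convergence

When the Hessian of $V$ is singular, $V$ need not induce a Lyapunov function for the $B_i$. We replace the linearization by the action of $L_i$ on jets of high order.

Fix $i$ and an integer $n\ge k$, and let $\lambda=(\lambda_1,\dots,\lambda_d)$ list the eigenvalues of $B_i$. Let $\mathcal J$ be the algebra of real $n$-jets at the origin. Since $f_i(0)=0$, the operator $L_i$ induces a derivation of $\mathcal J$. We denote its generalized kernel by $\mathcal N$.

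**Lemma 4.1.** *The space $\mathcal N$ is an $L_i$-invariant subalgebra, of dimension*
$$\#\{\alpha\in\mathbb N^d:\ |\alpha|\le n,\ \alpha\cdot\lambda=0\}.$$
*There is a real polynomial $P$ with $P(0)=1$ such that the jet of $P(L_i)g$ belongs to $\mathcal N$ for every analytic $g$. The function $\overline V=P(L_i)V$ satisfies*
$$|V-\overline V|+|L_i\overline V|\le CQ_i\quad\text{on }K. \tag{8}$$

*Proof.* Invariance is clear, and Leibniz's formula shows that $\mathcal N$ is a subalgebra.

Choose complex linear coordinates $z$ in which $B_i$ is upper triangular. Then $L_iz^\alpha-(\alpha\cdot\lambda)z^\alpha$ contains only monomials of higher degree, or of the same degree and lexicographically smaller. The characteristic polynomial of $L_i$ on $\mathcal J$ is therefore $\prod_{|\alpha|\le n}(X-\alpha\cdot\lambda)$. This gives the dimension of $\mathcal N$.

Write this real polynomial as a constant times $X^mP(X)$ with $P(0)=1$. By the Cayley–Hamilton theorem, $P(L_i)\mathcal J\subset\mathcal N$. Finally, $V-\overline V$ and $L_i\overline V$ are linear combinations of the $L_i^jV$, $j\ge1$, so (8) follows from (2). ∎

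**Theorem 4.1.** *Assume (i) and (ii).*

1. *If all the $B_i$ are Hurwitz, then $\nu=0$ is admissible. Thus there is $\gamma>0$ such that, for every input and every $x\in K$,*
$$V(\Phi_u^t(x))\le e^{-\gamma\theta_u(t)}V(x).$$
*In particular the decay is exponential for every nonchaotic input. For $u\in\mathcal U_\delta$ with $\delta\le1$,*
$$V(\Phi_u^t(x))\le\min\{1,\ e^{2\gamma}e^{-\gamma\delta^{N-1}t}\}\,V(x).$$
2. *Otherwise $W_*(t)\ge c(1+t)^{-3dk}$. Thus, for every $\delta$, the function $W_\delta$ lies between two negative powers of $t$ for large $t$.*

*Proof.* 1. Fix $i$ and take $n=k$. Only $\alpha=0$ satisfies $\alpha\cdot\lambda=0$, so $\mathcal N$ consists of the constants. Since $\overline V(0)=0$, we get $\overline V=O(\|x\|^{k+1})$, which is $o(V)$ by (3). Then (8) gives $Q_i\ge cV$ near the origin, hence on $K$. The estimates follow from (4), (6) and (7).

2. Suppose that $B=B_i$ is not Hurwitz. For some $A\ge1$ we have $1\le\|e^{tB}\|\le A_t:=A(1+t)^{d-1}$. Fix $t$, and let $r=\varepsilon(1+t)^{-3d}$, with $\varepsilon$ small and independent of $t$. Choose $x\in K$ with $\|x\|=r$ and $\|e^{tB}x\|\ge r$.

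For $s\le t$, as long as the solution has norm at most $2A_tr$, variation of constants and (1) give
$$\|\Phi_i^s(x)-e^{sB}x\|\le CtA_t^3r^2\le r/2.$$
The norm is then at most $\frac32A_tr$, so the estimate persists up to time $t$. Hence $\|\Phi_i^t(x)\|\ge r/2$, and we conclude by (3). The upper bound on $W_\delta$ is (5). ∎

The first assertion contains [9, Theorem 5.1]. However, $V$ is no longer comparable to $\|x\|^2$, so exponential stability in norm needs a separate argument. Let $M_u(t,s)$ be the transition matrix of $\dot y=B_uy$. Let $\Lambda(\delta)$ be the supremum of the $\mu\in\mathbb R$ for which $e^{\mu t}\|M_u(t,0)\|$ is bounded over $t\ge0$ and $u\in\mathcal U_\delta$.

**Theorem 4.2.** *Assume (i), (ii), and that all the $B_i$ are Hurwitz. For every $\delta>0$,*
$$\Lambda(\delta)\ge\frac\gamma k\min\{1,\delta\}^{N-1}.$$
*An estimate*
$$\|\Phi_u^t(x)\|\le Ce^{-\mu t}\|x\|\qquad(x\in K,\ u\in\mathcal U_\delta,\ t\ge0) \tag{9}$$
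*holds for every $\mu<\Lambda(\delta)$, and for no $\mu>\Lambda(\delta)$.*

*Proof.* Put $\eta=\frac\gamma k\min\{1,\delta\}^{N-1}$ and $x(t)=\Phi_u^t(x)$. By Theorem 4.1, (1) and (3),
$$\|x(t)\|\le Ce^{-\eta t}\|x\|^{2/k}. \tag{10}$$
Let $\mu<\Lambda(\delta)$ be of either sign. Shift invariance gives $\|M_u(t,s)\|\le Ce^{-\mu(t-s)}$. By variation of constants, (1) and (10),
$$e^{\mu t}\|x(t)-M_u(t,0)x\|\le C\|x\|^{2/k}\int_0^te^{-\eta s}\,e^{\mu s}\|x(s)\|\,ds. \tag{11}$$
Since $e^{-\eta s}$ is integrable, Gronwall's lemma yields (9).

The right-hand side of (11) is then at most $C\|x\|^{1+2/k}$. Let $K$ contain the ball of radius $r_0$ about the origin. Taking $\|x\|=r\le r_0$ and using (10) again, we obtain
$$\|M_u(t,0)\|\le Ce^{-\eta t}r^{2/k-1}+Ce^{-\mu t}r^{2/k}.$$
Suppose $\Lambda(\delta)<\eta$. The choice $r=r_0e^{-(\eta-\mu)t}$ gives $\Lambda(\delta)\ge\mu+\frac2k(\eta-\mu)$, which is false for $\mu$ close to $\Lambda(\delta)$.

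Finally, dividing (9) by $\|x\|$ and letting $x\to0$ shows that (9) implies $\mu\le\Lambda(\delta)$. ∎

**Example 4.1.** Take the matrices $A_1=\begin{pmatrix}0&-1\\1&-1\end{pmatrix}$ and $A_2=A_1^T$ of [9, Example 4.1]. On $\mathbb R^2\times\mathbb R^2$ consider
$$\dot y=A_iy+z,\qquad\dot z=A_iz-\|y\|^2y,\qquad V=\|y\|^4+2\|z\|^2.$$
Then $L_iV=-4\|y\|^2y_2^2-4z_2^2$. A solution with $y_2\equiv z_2\equiv0$ is zero, so (i) holds by LaSalle's principle. The linearizations are Hurwitz, and Theorems 4.1 and 4.2 apply.

However, $\frac12(B_1+B_2)$ has a nontrivial Jordan block at $0$, so the $B_i$ have no common quadratic weak Lyapunov function. By [9, Lemma 5.2], no analytic weak Lyapunov function of this system has a positive definite Hessian.

**Remark 4.1.** Theorem 4.1 is false if $V$ is only $C^\infty$. There are Hurwitz $2\times2$ matrices $B_1,B_2$ whose switched system is uniformly stable and has a nonzero periodic solution for a periodic input [2]. For $f_i(x)=B_ix-\|x\|^2x$, the solutions are
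$$x(t)=y(t)\Big(1+2\int_0^t\|y(s)\|^2ds\Big)^{-1/2},\qquad\dot y=B_uy.$$
Since $\|y(t)\|\le C\|y(s)\|$ for $s\le t$, we have $\|x(t)\|\le C\min\{\|x(0)\|,t^{-1/2}\}$. The system is thus globally uniformly asymptotically stable, and so it has a smooth proper common Lyapunov function [10]. Yet the periodic solution gives $\|x(t)\|\asymp t^{-1/2}$.

## 5 Extension to the critical cases

**Definition 5.1.** A matrix is *simply critical* if its eigenvalues have negative real parts, except for either one simple eigenvalue $0$ or one pair of simple eigenvalues $\pm\mathrm i\omega\neq0$.

**Lemma 5.1.** *Let $B_i$ be simply critical. There are positive integers $m_i,q_i$ such that every small nonzero solution of $f_i$ on a centre manifold satisfies, as $t\to\infty$,*
$$\|x(t)\|\asymp t^{-1/m_i},\qquad V(x(t))\asymp t^{-q_i/m_i}.$$
*Moreover $Q_i\ge cV^{1+m_i/q_i}$ on the whole of $K$.*

*Proof.* We drop the index $i$. The exponent $\nu=k$ is admissible, so by (3) and (4) the solutions of $f$ in $K$ satisfy
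$$\|x(t)\|=O(t^{-1/k^2}). \tag{12}$$
We apply Lemma 4.1 with $n=k(k^2+1)$.

*The algebra $\mathcal N$.* Let $\ell\in\{1,2\}$ be the dimension of the centre subspace. If $\ell=1$, let $w_0$ be a nonzero real linear form with $w_0\circ B=0$. If $\ell=2$, let $w_0=|\zeta|^2$, where $\zeta$ is a nonzero complex linear form with $\zeta\circ B=\mathrm i\omega\zeta$. In both cases $|w_0|\asymp\|x\|^\ell$ on the centre subspace, and $Lw_0=O(\|x\|^{\ell+1})$. Hence $w=P(L)w_0$ satisfies
$$w=w_0+O(\|x\|^{\ell+1}),\qquad Lw=O(\|x\|^{\ell+1}).$$

The relation $\alpha\cdot\lambda=0$ means that $\alpha$ is supported on the critical eigenvalues, with equal entries if $\ell=2$. So $\dim\mathcal N=\lfloor n/\ell\rfloor+1$. The jets of $1,w,\dots,w^{\lfloor n/\ell\rfloor}$ belong to $\mathcal N$ and have distinct orders of vanishing, so they form a basis of it.

There are therefore polynomials $F,G$ of degree at most $n/\ell$, with $F(0)=G(0)=G'(0)=0$, such that
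$$\overline V=F(w)+O(\|x\|^{n+1}),\qquad Lw=G(w)+O(\|x\|^{n+1}). \tag{13}$$
Consequently $L\overline V=F'(w)G(w)+O(\|x\|^{n+1})$. By (8) and (3), near the origin,
$$|V-F(w)|+|F'(w)G(w)|\le C_0\big(Q+V^{(n+1)/k}\big). \tag{14}$$

*Solutions on the centre manifold.* Let $x(t)$ be such a solution, small and nonzero. By stability it stays on the manifold, where $|w|\asymp\|x\|^\ell$.

If $G=0$, then $|\dot w|\le C|w|^{(n+1)/\ell}$ along the solution. This gives $\|x(t)\|\ge ct^{-1/(n+1-\ell)}$ for large $t$, which contradicts (12). So $G$ has a lowest term $gw^{b+1}$, with $b\ge1$ and $b+1\le n/\ell$. By (13), $\frac{d}{dt}w^{-b}\to-bg\ne0$. Hence
$$|w(x(t))|\asymp t^{-1/b},\qquad\|x(t)\|\asymp t^{-1/(\ell b)},$$
and (12) shows that $b\le k^2$.

If $F=0$, then (14) gives $Q\ge cV$, and $V(x(t))$ decays exponentially by Lemma 3.2. This is impossible by (3). So $F$ vanishes at $0$ to an order $a$ with $1\le a\le n/\ell$. By (8) and Lemma 3.2 we have $|\overline V|\le CV$. Hence (13) gives, for large $t$,
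$$V(x(t))\ge c|w(x(t))|^a\ge ct^{-a/b}.$$

*The lower bound on $Q$.* Let $x$ be any point close to the origin. If $Q(x)<V(x)/(4C_0)$, then (14) gives $|F(w)|\ge V/2$. Therefore $|w|\ge cV^{1/a}$, and
$$|F'(w)G(w)|\ge c|w|^{a+b}\ge cV^{1+b/a}.$$
Since $1+b/a\le1+k^2<(n+1)/k$, (14) yields $Q\ge cV^{1+b/a}$. This inequality also holds where $Q\ge V/(4C_0)$, and it extends to $K$ by compactness.

Theorem 3.1, applied to the single field $f$, now gives $V(x(t))\le Ct^{-a/b}$. The lemma follows with $m=\ell b$ and $q=\ell a$. ∎

**Theorem 5.1.** *Assume (i) and (ii). Suppose that every $B_i$ is Hurwitz or simply critical, and that at least one is not Hurwitz. Let $\nu$ be the largest of the numbers $m_i/q_i$. Then $\nu$ is the smallest admissible exponent, and for every $\delta>0$*
$$W_\delta(t)\asymp W_*(t)\asymp t^{-1/\nu}\qquad(t\to\infty),$$
*with constants depending on $\delta$.*

*Proof.* The exponent $\nu$ is admissible by Lemma 5.1 and by Theorem 4.1, applied to the fields with Hurwitz linearization. Corollary 3.1 gives $W_\delta=O(t^{-1/\nu})$; for $\delta>1$ we use $\mathcal U_\delta\subset\mathcal U_1$.

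A solution on a centre manifold of a field with $m_i/q_i=\nu$ gives $W_*(t)\ge ct^{-1/\nu}$. This also excludes any smaller admissible exponent. ∎

**Remark 5.1.** The integers $m_i$ and $q_i$ are obtained from finite jets, through the lowest terms of $G$ and $F$. If the Hessian of $V$ is positive definite, then $q_i=2$, and the worst-case norm of the solutions is of order $t^{-1/\max m_i}$.

## 6 Systems slowed down by switching

The spectral hypothesis of Theorem 5.1 cannot be weakened.

**Theorem 6.1.** *Let $B$ be a real square matrix with no eigenvalue of positive real part, which is neither Hurwitz nor simply critical. There exist two polynomial vector fields with linearizations similar to $B$, a polynomial $V$ such that (i) and (ii) hold, and numbers $0<\beta<\alpha$ with the following property. For all $R,\delta>0$ there are $c,C$ such that*
$$W_*(t)\le Ct^{-\alpha},\qquad W_\delta(t)\ge ct^{-\beta}\qquad(t\ge1).$$

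*Proof.* **Reduction.** The part of the real Jordan form of $B$ associated with the imaginary axis contains either two semisimple blocks or a non-semisimple block. We can therefore choose coordinates $(y_1,y_2,z_1,\dots,z_s)$, each in $\mathbb R$ or $\mathbb R^2$, in which $\dot x=Bx$ is triangular. The equations for $y=(y_1,y_2)$ are

- **(a)** $\dot y_1=A_1y_1$, $\ \dot y_2=A_2y_2$, or
- **(b)** $\dot y_1=A_1y_1+y_2$, $\ \dot y_2=A_2y_2$, with $A_1=A_2$,

where $A_1,A_2$ are skew-symmetric. The other equations are $\dot z_j=D_jz_j+T_j(y,z_1,\dots,z_{j-1})$, with $T_j$ linear and $D_j+D_j^T\le0$. In case (b) the $T_j$ do not involve $y_2$, so replacing the term $+y_2$ by $-y_2$ gives a similar matrix.

**The system in $y$.** Let $A=\operatorname{diag}(A_1,A_2)$, and take the following data.

| | case (a) | case (b) |
|---|---|---|
| $U$ | $\lVert y_1\rVert^2+\lVert y_2\rVert^2$ | $\lVert y_1\rVert^4+\lVert y_2\rVert^2$ |
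| $E$ | $(y_1/2,\ y_2/2)$ | $(y_1/4,\ y_2/2)$ |
| $X$ | $(\lVert y_2\rVert^2y_1,\ -\lVert y_1\rVert^2y_2)$ | $(y_2,\ -2\lVert y_1\rVert^2y_1)$ |
| $h$ | $(\lVert y_1\rVert^2-\lVert y_2\rVert^2)^2$ | $\lVert y_2\rVert^2$ |
| $(\kappa,\eta)$ | $(1,\ 2)$ | $(1/4,\ 1)$ |

Define
$$g_\pm(y)=Ay\pm X(y)-\big(h(y)+U(y)^4\big)E(y).$$
The linear parts are the required ones. The rotations $e^{tA}$ preserve $U,E,X,h$, and $X$ is tangent to the level sets of $U$. Let $\Delta_\rho$ be the flow of $E$ at time $\ln\rho$. Then
$$U\circ\Delta_\rho=\rho U,\qquad h\circ\Delta_\rho=\rho^\eta h,\qquad X\circ\Delta_\rho=\rho^\kappa\Delta_\rho X.$$
Write $y=e^{tA}\Delta_\rho\xi$, with $\rho=U(y)$ and $\xi\in S=\{U=1\}$. The switched system becomes
$$\dot\rho=-\rho^{1+\eta}h(\xi)-\rho^5,\qquad\dot\xi=\pm\rho^\kappa X(\xi).$$
In the time $\sigma(t)=\int_0^t\rho^\kappa$, the point $\xi$ follows $\pm X$.

*Constant inputs.* On $S\cap\{h=0\}$, the derivative along $X$ of $\|y_1\|^2-\|y_2\|^2$ in case (a), or of $y_2$ in case (b), is nonzero. By compactness, the integral of $h$ along any trajectory of $\pm X$ of duration $1$ in $S$ is bounded below by a positive constant. Now $\frac{d}{d\sigma}\rho^{\kappa-\eta}\ge(\eta-\kappa)h(\xi)$ and $\rho$ decreases, so
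$$\rho(t)^{\kappa-\eta}\ge c(\sigma(t)-1)\ge c\big(t\rho(t)^\kappa-1\big).$$
Since $\eta>\kappa$, this gives $\rho(t)\le Ct^{-\alpha}$ with $\alpha=1/\eta$, uniformly for bounded initial data.

*Switched inputs.* Start from $\rho_0\le1$ and from $\xi_0\in S$ with $h(\xi_0)=0$. Switch whenever $\sigma$ reaches a multiple of $\delta\rho_0^\kappa$. Since $\dot\sigma\le\rho_0^\kappa$, this input has dwell-time $\delta$.

The point $\xi$ moves back and forth on an arc issued from $\xi_0$, on which $h\le C\delta^2\rho_0^{2\kappa}$. As $\eta+2\kappa\le4$, we get $-\dot\rho/\rho\le C\rho_0^{\eta+2\kappa}$ for fixed $\delta$. Put $\beta=1/(\eta+2\kappa)<\alpha$. Given $t\ge1$, take $\rho_0$ equal to a small constant times $t^{-\beta}$. Then $\rho(t)\ge ct^{-\beta}$.

**Adding the variables $z_j$.** The function $U$ is a positive definite polynomial, and for some $M$
$$U(y)\ge c\|y\|^2\ \text{ if }\|y\|\ge1,\qquad \dot U\le-c\min\{1,\|y\|\}^M\ \text{ everywhere}. \tag{15}$$
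These properties imply (i) and (ii). It suffices to show that they persist, together with the two rate estimates, when one block is added.

Let $y$ now denote all the variables already present, and add
$$\dot z=Dz+Ty-\|z\|^2z,\qquad D+D^T\le0.$$
Let $a\ge2$ be an integer with $(2a+2)/3\ge M$. By Young's inequality,
$$\frac{d}{dt}\|z\|^{2a}\le2a\big(\|Ty\|\,\|z\|^{2a-1}-\|z\|^{2a+2}\big)\le C\|y\|^{(2a+2)/3}-\|z\|^{2a+2}.$$
Treating $\|y\|\le1$ and $\|y\|\ge1$ separately, we see from (15) that
$$\|y\|^{(2a+2)/3}\le C(1+aU^{a-1})|\dot U|.$$
Hence, for small $\varepsilon>0$, the polynomial $\widetilde U=U+U^a+\varepsilon\|z\|^{2a}$ satisfies (15) for the extended system, with a larger $M$.

The lower rate estimate persists because $\widetilde U\ge U$. For the upper one, apply Theorem 3.1 and Remark 3.1 with one such $\widetilde U$. They give $\epsilon_0>0$ such that $\|z(t)\|=O(t^{-\epsilon_0})$ for constant inputs, uniformly for bounded initial data. The vector fields do not depend on $a$, so we may now choose $a$ with $2a\epsilon_0\ge\alpha$, and $\varepsilon$ accordingly. Then $\widetilde U=O(t^{-\alpha})$ for constant inputs. ∎

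Theorems 4.1, 5.1 and 6.1 together give the following classification.

**Corollary 6.1.** *For a real matrix $B$ with no eigenvalue of positive real part, the following are equivalent.*

1. *$B$ is Hurwitz or simply critical.*
2. *For every system satisfying (i) and (ii) whose linearizations are similar to $B$, and for all $\delta,\alpha>0$, the bound $W_*=O(t^{-\alpha})$ implies $W_\delta=O(t^{-\alpha})$.*

The last example shows that the loss can be arbitrarily large, even in the plane. It also shows that (5) can be sharp in $t$ and $\delta$ simultaneously.

**Example 6.1.** Let $m\ge2$ be even, let $V=\|x\|^2$, and let
$$f_\pm(x)=\pm\|x\|^m(-x_2,x_1)-x_2^m\,x.$$
In polar coordinates, $\dot\varphi=\pm r^m$ and $\dot r=-r^{m+1}\sin^m\varphi$. Without switching, each half-turn multiplies $r$ by a fixed factor smaller than $1$ and lasts a time $\asymp r^{-m}$. So (i) holds and
$$W_*(t)\asymp t^{-2/m}\qquad(t\to\infty).$$

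The function $L_\pm^jV$ is homogeneous of degree $2+jm$. Along a nonzero solution, $\dot V$ vanishes to order at most $m$, so the first $m+1$ of these functions have no common zero except the origin. Hence Lemma 3.1 holds with $N=m+1$, and $\nu=m(m+1)/2$ is admissible.

For the lower bound, start from $r=r_0$, $\varphi=0$ with $f_+$, and switch whenever $\varphi$ reaches $\delta r_0^m$ or $0$. This input has dwell-time $\delta$, and $-\dot r/r\le\delta^mr_0^{2\nu}$. The choice $r_0^2=R(1+\delta^mt)^{-1/\nu}$ gives $r(t)\ge cr_0$. Together with (5), this proves
$$W_\delta(t)\asymp(1+\delta^mt)^{-2/(m(m+1))},$$
uniformly in $\delta\in(0,1]$ and $t\ge0$. Switching divides the exponent by $m+1$.

## 7 Conclusion

For analytic, globally asymptotically stable vector fields, a common proper analytic weak Lyapunov function always provides a convergence rate, both for inputs with a dwell-time and for nonchaotic ones. The rate is exponential exactly when the linearizations are Hurwitz, and the best exponent under a dwell-time is then that of the linearized switched system. Otherwise the rate is algebraic. In the simply critical cases it has the order of the slowest vector field, and for every other linearization switching can lower this order.

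For these remaining linearizations we have obtained upper and lower power bounds. We have not determined whether $W_\delta$ always has an exact exponent.
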